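# Starting sequential estimation in large games with strong random interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study asks how much data the Sequential Linearly Constrained (SLC) algorithm needs before it can be started in a large game. The model is a binary-choice game among $n$ groups with a fixed number of parameters and strong Gaussian interactions, drawn around a prescribed interior equilibrium. The econometrician observes $N$ choices per group, where $N$ is at least a fixed power of $\log n$.

Under a nonlinearity condition that the logit model satisfies, a uniformly consistent start is not enough. Up to logarithmic factors, the first SLC subproblem from the two-step estimator is infeasible when $N\ll\sqrt n$, and the first step enlarges the error when $N\ll n$. SLC converges from this start when $N\gg n$.

The study then shows that this requirement can be removed. After at most $\log_2 n$ linear least-squares steps that tighten the constraint gradually, SLC converges to the global maximum likelihood estimator with probability approaching one, even for polylogarithmic $N$. That estimator is unique and asymptotically normal. Up to logarithmic factors, its error is of order $1/(n\sqrt N)$.

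**Keywords:** Sequential estimation; SLC algorithm; Initial values; Large games; Random matrices

## 1 Introduction

Many structural estimators minimize a criterion $Q$ over parameters $\theta$ and equilibrium variables $Y$, subject to a constraint $G(Y;\theta)=0$. Fukasawa (2026) analyzes sequential algorithms with the Zero Jacobian Property (ZJP) for this problem. He proposes the SLC algorithm, which repeatedly replaces the constraint by its linearization. When $G$ is linear in $\theta$, SLC is the Efficient Pseudo-Likelihood (EPL) algorithm of Dearing and Blevins (2025).

When $Y$ has fixed dimension, a consistent initial estimate is all that these algorithms need in large samples. Fukasawa extends the theory to growing dimension under bounds on the derivatives of the updating map, which he motivates by independent markets. He also reports experiments in which SLC is stable although Newton's method for $G=0$ is not.

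This suggests a question. *When $Y$ is large and its components interact strongly, how much data does SLC need before it can be started? Is that amount also needed to compute the maximum likelihood estimator (MLE) by other means?*

This study addresses both parts for a binary-choice game with $n$ groups and $N$ observed choices per group. The interaction matrix is Gaussian and is strong enough that the constraint Jacobian has many singular values near zero. The equilibrium is prescribed, and the payoff shifters are set to support it. Table 1 summarizes the results.

**Table 1: Behavior from the two-step estimator**

| Choices per group | SLC/EPL | Annealed SLC (Algorithm 1) |
|---|---|---|
| $\operatorname{polylog}(n)\le N\ll\sqrt n$ | First subproblem is infeasible | Converges to the global MLE |
| $\sqrt n\ll N\ll n$ | First step enlarges the error | Converges to the global MLE |
| $N\gg n$ | Converges to the global MLE | Converges to the global MLE |

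*Notes.* The thresholds ignore powers of $\log n$. Each entry holds with probability approaching one under Assumption 1. The two negative entries also use Assumption 2.

The study makes three contributions. First, it shows that the first SLC step turns from harmful to safe at $N\approx n$. Second, it shows that a short preliminary stage lowers the requirement from about $n$ choices per group to a power of $\log n$. Third, it derives the limit distribution of the MLE in this regime. The near-singularity that defeats SLC also makes the data very informative. Up to logarithmic factors, the error of the MLE is $\sqrt n$ times smaller than the usual rate for $nN$ observations.

Section 2 discusses earlier work. Section 3 describes the model and the algorithms, Section 4 states the results, and Section 5 concludes. Appendix A contains further discussions, and Appendix B contains the proofs.

## 2 Literature

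Sequential estimation goes back to Aguirregabiria and Mira (2002, 2007). Kasahara and Shimotsu (2008, 2012), Dearing and Blevins (2025), and Chen, Kasahara and Shimotsu (2026) study its convergence for a given model as the sample grows. The closest result is in Appendix A.3 of Fukasawa (2026), where the dimension of $Y$ grows and the derivatives of the updating map are assumed to stay bounded. No such bound is assumed here.

The model is a many-group version of Brock and Durlauf (2001). For large network games, Lin and Xu (2017) and Xu (2018) limit the strength of interactions so that the equilibrium is unique. They need only one choice per player. This study uses repeated choices and imposes neither uniqueness nor stability of the equilibrium.

The device in Algorithm 1 is not new. Its first stage is the iteratively regularized Gauss–Newton method of Bakushinskii (1992), applied to the equilibrium constraint with a clipping step. Luo and Sang (2022) use an increasing equilibrium penalty in structural estimation, with a theory for fixed dimension under an inverse Lipschitz condition. What is new here is the guarantee. The standard source condition for Bakushinskii's method (Kaltenbacher, Neubauer and Scherzer, 2008) would require $N$ of order $n^2$, up to logarithms (Appendix A.2).

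The strong-interaction threshold corresponds to the instability transition of Sompolinsky, Crisanti and Sommers (1988). Related random systems have exponentially many equilibria on average beyond such a transition (Fyodorov and Khoruzhenko, 2016). Montanari and Subag (2023) study algorithms that find some solution of a random system. The task here is to find the particular equilibrium that generated the data.

The proofs borrow three ideas. Norms built from fractional powers of the Jacobian are familiar from regularization in Hilbert scales (Natterer, 1984). Lemma 1 is a crude local law with exponential tails, proved by the usual Schur complement and induction on scales; see Bourgade, Yau and Yin (2014) and Cipolloni, Erdős, Henheik and Schröder (2024) for refined local laws. Lemma 3 separates sparse from spread-out components, in the spirit of Rudelson and Vershynin (2008).

## 3 Sequential algorithms for a large game

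### 3.1 Problem setting

There are $n$ groups of agents, and each agent chooses $+1$ or $-1$. Let $Y_i$ be the expected choice in group $i$. A member of group $i$ chooses $+1$ when the index $\alpha(WY)_i+(X\beta)_i+h_i$ exceeds a private shock. Write $\phi(y)$ for the $(1+y)/2$ quantile of the shock, and apply $\phi$ to vectors coordinatewise. In the logit model, $\phi(y)=\log\frac{1+y}{1-y}$. The equilibrium condition is

$$G(Y;\theta)\equiv\phi(Y)-\alpha WY-X\beta-h=0,\qquad \theta=(\alpha,\beta). \tag{1}$$

The econometrician knows $W$, $X$ and $h$. Let $\gamma=(\theta,Y)$, and let $\gamma^*=(\theta^*,Y^*)$ be the true value. Put $L=\log n$ and $D=\operatorname{diag}(\phi'(Y_i^*))$.

**Assumption 1.** The function $\phi$, the dimension of $\theta$, and the constants $\sigma>0$ and $c_0\in(0,1)$ do not depend on $n$.

(a) $\phi$ is three times continuously differentiable on $(-1,1)$, and $\phi'>0$.

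(b) $Y^*$, $X$ and $\beta^*$ are deterministic, and $\|Y^*\|_\infty\le1-c_0$. The matrix $Z_0=[DY^*,X]$ has uniformly bounded entries, and $Z_0'Z_0\succeq c_0nI$.

(c) The entries of $W$ are i.i.d. $\mathcal N(0,\sigma^2/n)$. The scale is normalized so that $\alpha^*=1$, and $h=\phi(Y^*)-WY^*-X\beta^*$.

(d) (Strong interactions) $\sigma^2n^{-1}\sum_iD_{ii}^{-2}\ge1+c_0$.

(e) For each group $i$, the data contain $N$ choices with mean $Y_i^*$. All choices are independent of each other and of $W$. Moreover $N\ge L^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

Part (c) fixes the equilibrium first and then draws a game that supports it. It does not restrict the other equilibria of that game. In part (d), the left side is the expected mean squared row norm of $D^{-1}W$, the Jacobian of the best-response map.

Let $\bar Y$ be the vector of group averages. The MLE $\widehat\gamma$ solves

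$$\min_{\theta,\;Y\in(-1,1)^n}\ Q(Y)\equiv-\sum_{i=1}^n\Big[\tfrac{1+\bar Y_i}{2}\log(1+Y_i)+\tfrac{1-\bar Y_i}{2}\log(1-Y_i)\Big]\quad\text{s.t.}\quad G(Y;\theta)=0. \tag{2}$$

The minimum is over all parameters and all of their equilibria. Throughout, $|\cdot|$ is the Euclidean norm. The two-step estimator is $\bar\gamma=(\bar\theta,\bar Y)$, where $\bar\theta$ minimizes $|G(\bar Y;\theta)|$.

### 3.2 SLC algorithm

Let $\ell(\gamma;\tilde\gamma)=G(\tilde\gamma)+\nabla G(\tilde\gamma)(\gamma-\tilde\gamma)$. An SLC step from $\tilde\gamma$ solves

$$\min_{\theta,\;Y\in(-1,1)^n}\ Q(Y)\quad\text{s.t.}\quad\ell(\gamma;\tilde\gamma)=0. \tag{3}$$

Since (1) is linear in $\theta$, this is also an EPL step.

### 3.3 Annealed SLC algorithm

Let $\mathcal T$ be the set of powers of $1/2$ in $[L^3/n,\,1/L]$. Denote its largest element by $\tau_1$ and its smallest by $\tau_*$.

> **Algorithm 1: Annealed SLC**
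>
> *Stage 1.* Start from $\gamma=\bar\gamma$. For each $\tau\in\mathcal T$, in decreasing order:
>
> 1. Clip each $Y_i$ to $[\bar Y_i-N^{-1/4},\,\bar Y_i+N^{-1/4}]$. Call the resulting point $\tilde\gamma=(\theta,\tilde Y)$.
> 2. Replace $\gamma$ by the solution of
> $$\min_{\theta,\;Y\in\mathbb R^n}\ |Y-\bar Y|^2+\tau^{-2}|\ell(\gamma;\tilde\gamma)|^2. \tag{4}$$
>
> *Stage 2.* Call the output $\gamma_0$. Apply SLC steps (3) to obtain $\gamma_1,\gamma_2,\dots$

Stage 1 consists of at most $\log_2n$ linear least-squares problems. It does not use $\sigma$, $c_0$ or the normalization of $\alpha^*$.

## 4 Asymptotic properties

All limits are taken as $n\to\infty$, and "w.p.a. 1" means with probability approaching one. The letter $p$ denotes an absolute constant. The constant $C_0$ is large enough that $L^pN^{-1/4}\to0$.

### 4.1 SLC under consistent initial values

The negative result requires the constraint to be nonlinear at $Y^*$.

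**Assumption 2.** $\liminf_n n^{-1}\sum_i\phi''(Y_i^*)^2>0$.

In the logit model $|\phi''(y)|\ge4|y|$, so Assumption 2 follows from Assumption 1(b).

**Proposition 1.** Under Assumption 1, the following hold w.p.a. 1.

(1) (Consistent start) $\|\bar Y-Y^*\|_\infty+|\bar\theta-\theta^*|\le L^pN^{-1/2}$.

(2) (Failure of the first step) Suppose Assumption 2 also holds. There is a constant $c>0$ such that every $\gamma=(\theta,Y)$ with $Y\in\mathbb R^n$ and $\ell(\gamma;\bar\gamma)=0$ satisfies
$$|Y-Y^*|\ge\frac{c\,n}{NL^{3/2}}.$$

(3) (Convergence) If $N\ge nL^{C_0}$, the SLC iterates started at $\bar\gamma$ are well defined and converge to $\widehat\gamma$.

The initial error $|\bar Y-Y^*|$ is $O_p(\sqrt{n/N})$. If $N=o(n/L^3)$, part (2) shows that the first step, when it exists, multiplies this error by a factor tending to infinity. If $N=o(\sqrt n/L^{3/2})$, the bound exceeds the diameter $2\sqrt n$ of $(-1,1)^n$. The linearized constraint then contains no vector of choice probabilities at all.

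### 4.2 Maximum likelihood estimator

Define
$$A=D-W,\qquad Z=[WY^*,X],\qquad B=A^{-1}Z,\qquad V=\operatorname{diag}\big((1-Y_i^{*2})^{-1}\big).$$
The Fisher information along the equilibrium branch through $Y^*$ is $\mathcal I=NB'VB$.

**Proposition 2.** Under Assumption 1, the following hold.

(1) (Uniqueness and rate) W.p.a. 1, problem (2) has a unique solution, and
$$|\widehat Y-Y^*|+n|\widehat\theta-\theta^*|\le L^pN^{-1/2}.$$

(2) (Normality) $\mathcal I^{1/2}(\widehat\theta-\theta^*)\to_d\mathcal N(0,I)$. W.p.a. 1, all eigenvalues of $\mathcal I$ lie in $[L^{-p}n^2N,\ L^pn^2N]$.

The bound on $\widehat Y$ is in the unnormalized Euclidean norm. The total error over all $n$ groups therefore vanishes, even when that of $\bar Y$ diverges.

### 4.3 Convergence of the annealed algorithm

**Proposition 3.** Under Assumption 1, the following hold.

(1) (Convergence) W.p.a. 1, every step of Algorithm 1 has a unique solution, and for all $k\ge0$,
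$$|Y_k-\widehat Y|+n|\theta_k-\widehat\theta|\le\big(L^pN^{-1/2}\big)^{k+1}.$$

(2) (Efficiency) For each fixed $k\ge1$, $\mathcal I^{1/2}(\theta_k-\theta^*)\to_d\mathcal N(0,I)$.

Thus Stage 1 restores both familiar properties of ZJP algorithms. The iteration contracts at a rate close to $N^{-1/2}$, and one SLC step gives the limit distribution of the MLE.

#### Intuition

Under strong interactions, roughly $n\tau$ singular values of $A$ lie below $\tau$, and their singular vectors are spread over all groups. Linearizing at $\bar Y$ leaves a remainder of size $1/N$ in each equation. Imposing the linearized constraint exactly amplifies this remainder by about $\sqrt n$. The result exceeds the original noise $N^{-1/2}$ when $N\ll n$.

Problem (4) imposes the constraint only in directions whose singular values exceed $\tau$. About $n\tau$ noisy directions remain, so the error has norm about $\sqrt{n\tau/N}$. The remainder caused by this error is still too large if it is measured by its norm alone. However, its signs are effectively random relative to the singular vectors. The resulting cancellation is just enough to halve $\tau$ and repeat, at every scale down to about $1/n$.

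## 5 Conclusions

In the game studied here, a uniformly consistent estimate can be a poor starting point for SLC unless there are about as many observations per group as there are groups. A logarithmic number of relaxed steps removes this requirement and leads to the global MLE.

The results have limits. Proposition 1(2) concerns the first full step. It does not prove that later iterates diverge when $\sqrt n\ll N\ll n$, and it does not cover line searches. The constant $C_0$ is not optimized, and no numerical experiments are reported. The proofs use Gaussian interactions and a prescribed equilibrium, and the fast rate uses exact knowledge of $W$ and $h$. Whether the results extend to arbitrary equilibria of a game in which $h$ is drawn independently of $W$ is left open.

## Appendix A. Further discussions

### A.1 EPL in terms of payoff indices

Dearing and Blevins (2025) iterate on values rather than probabilities. Here this means using $v=\phi(Y)$ as the equilibrium variable. Put
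$$\bar D=\operatorname{diag}(\phi'(\bar Y_i)),\qquad r_0=\phi(\bar Y)-\phi(Y^*)-\bar D(\bar Y-Y^*).$$
The substitution $v=\phi(\bar Y)+\bar D(Y-\bar Y)$ turns the constraint linearized in $v$ into $\ell(\gamma;\bar\gamma)=0$. Moreover, $v-\phi(Y^*)=\bar D(Y-Y^*)+r_0$ and $|r_0|=O_p(L\sqrt n/N)$. The lower bound in Proposition 1(2) therefore also holds for $|v-\phi(Y^*)|$, with a smaller $c$.

### A.2 The source condition

The standard source condition requires $\bar Y-Y^*=A'u$, with $|u|$ small relative to the reciprocal of the Lipschitz constant of $\nabla G$. Under Assumption 2, that Lipschitz constant is bounded away from zero. Lemma 1 below gives $|u|\ge c|\bar Y-Y^*|/\sqrt{\tau_*}$, which is of order $n/(L^{3/2}\sqrt N)$. The condition thus fails when $N=o(n^2/L^3)$.

## Appendix B. Proof

### B.1 Notation

Constants $c,C>0$ may depend on the fixed quantities in the assumptions. The notation $x\lesssim y$ means $x\le L^py$ for large $n$, with an absolute exponent $p$ that does not depend on $C_0$. Finitely many such exponents occur, and $C_0$ is chosen last. For matrices, $\|\cdot\|$ is the operator norm.

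Let $\xi=\bar Y-Y^*$ and $q_i=\phi''(Y_i^*)$, and let $\bar D$ and $r_0$ be as in Appendix A.1. An increment of $\gamma$ is written $\delta=(\eta,e)$, where $\eta=(a,b)$ is the increment of $(\alpha,\beta)$. With $K=\nabla G(\gamma^*)$, we have $K\delta=Ae-Z\eta$ and

$$G(\gamma^*+\delta)=K\delta+\varrho(e)-aWe,\qquad\varrho(e)=\phi(Y^*+e)-\phi(Y^*)-De. \tag{5}$$

W.p.a. 1,
$$\|\xi\|_\infty\le2\sqrt{L/N},\qquad\|W\|\le3\sigma,\qquad\|A^{-1}\|\le nL.$$
The first bound follows from Hoeffding's inequality, and the second is standard. The third follows from Sankar, Spielman and Teng (2006, Theorem 3.3): if $M$ is any $n\times n$ matrix plus i.i.d. $\mathcal N(0,s^2)$ entries, then $\Pr(\|M^{-1}\|\ge x)\le2.35\sqrt n/(xs)$. We work on these events. In particular, $|\xi|\lesssim\sqrt{n/N}$ and $|r_0|\lesssim\sqrt n/N$.

For $\tau\le1$, define
$$E=(I+\tau^{-2}A'A)^{1/4},\qquad F=(I+\tau^{-2}AA')^{1/4},$$
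$$\|\delta\|_\tau=|Ee|+\sqrt{n/\tau}\,|\eta|,\qquad[r]_\tau=\tau^{-1}|F^{-1}r|.$$
The singular value decomposition gives $E,F\succeq I$, $\|E\|\le C/\sqrt\tau$, $\|F^{-2}A\|\le\tau$, and $|Ee|^2=|E^{-1}e|^2+[Ae]_\tau^2$. The same holds with $(A,E,F)$ replaced by $(A',F,E)$. Hence

$$[Ae]_\tau\le|Ee|\le|e|+[Ae]_\tau,\qquad|Fu|\le|u|+\tau^{-1}|E^{-1}A'u|. \tag{6}$$

We also use

$$\|\delta\|_{\tau/2}\le\sqrt2\,\|\delta\|_\tau,\qquad[aWv]_\tau\le C(n\tau)^{-1/2}\|\delta\|_\tau|v|\quad(v\in\mathbb R^n). \tag{7}$$

Finally, $\nabla Q(Y)_i=(Y_i-\bar Y_i)/(1-Y_i^2)$ and $\nabla^2Q\succeq I/4$. The Hessian is bounded on $\{\|Y-Y^*\|_\infty\le c_0/2\}$, and $Q$ tends to infinity at the boundary of the cube.

### B.2 Small singular values

Call a vector *$\tau$-sparse* if it has at most $n\tau/L^2$ nonzero entries. Given a subspace $\mathcal X$, call a vector *$\tau$-admissible* if it is an element of $\mathcal X$ plus a $\tau$-sparse vector.

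**Lemma 1.** Let $\mathcal X$ be a deterministic subspace of bounded dimension. With probability at least $1-e^{-L^2}$ for large $n$, the following holds. For every power of $1/2$, $\tau\in[L^3/n,1]$, and every $\tau$-admissible $x$,

$$c\sqrt\tau\,|x|\le|F^{-2}x|\le C\sqrt\tau\,|x|,\qquad|F^{-1}x|\le C\sqrt{L\tau}\,|x|. \tag{8}$$

The same bounds hold for $E$. The statement is uniform over $\sigma$ and diagonal $D$ whose entries lie in a fixed compact subset of $(0,\infty)$ and which satisfy Assumption 1(d) with $c_0/2$ in place of $c_0$.

*Proof.* For a matrix $M$, put $R(M)=\tau(MM'+\tau^2I)^{-1}$, so that $\|R(M)\|\le1/\tau$. Let
$$g(\tau)=n^{-1}\operatorname{tr}R(A),\qquad\omega=\tau+\sigma^2g(\tau),\qquad\kappa=L^{-1/4}.$$

*Step 1: one vector.* Let $M$ be a deterministic matrix plus i.i.d. $\mathcal N(0,\sigma^2/n)$ entries, and let $x$ be a fixed unit vector. Let the columns of $U$ be an orthonormal basis of $x^\perp$, and put $M_x=U'M$ and $R_x=R(M_x')$. Then $M'x=\mu+w$, where $\mu$ is deterministic and $w\sim\mathcal N(0,\sigma^2I/n)$ is independent of $M_x$. The Schur complement formula gives
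$$\frac1{x'R(M)x}=\tau+(\mu+w)'R_x(\mu+w).$$

Put $m=\mu'R_x\mu$ and $g_x=n^{-1}\operatorname{tr}R_x$, and condition on $M_x$. The term $\mu'R_xw$ is Gaussian with variance at most $\sigma^2m/(n\tau)$. For $w'R_xw$ we use Laurent and Massart (2000, Lemma 1): for independent standard normals $\zeta_j$ and weights $d_j\ge0$,
$$\Pr\Big(\Big|\sum_jd_j(\zeta_j^2-1)\Big|>2|d|\sqrt t+2\|d\|_\infty t\Big)\le2e^{-t}.$$
Take $t=\kappa^2n\tau$. With probability at least $1-4e^{-n\tau/\sqrt L}$,

$$\frac1{x'R(M)x}=\tau+\sigma^2g_x+m+O\big(\kappa(1+g_x+m)\big). \tag{9}$$

Apply (9) first to $M=A$ and $x$, for which $\mu=Dx$. Apply it a second time to $M=A_x'$ and the unit vector $Dx/|Dx|$. The second application bounds the quantity $m$ of the first. By interlacing, $g_x=g(\tau)+O(1/(n\tau))$ in both cases.

Suppose that $g(\tau)\ge c_1$ for a fixed $c_1>0$. The errors in (9) are then relative errors of order $\kappa$. The first application gives $1/(x'R(A)x)=(1+o(1))(\omega+m)$, and the second gives $0\le m\le(1+o(1))|Dx|^2/\omega$. Therefore

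$$(1-o(1))\frac{\omega}{\omega^2+|Dx|^2}\le x'R(A)x\le\frac{1+o(1)}{\omega}. \tag{10}$$

*Step 2: union bound.* For each support $S$ of size $\lfloor n\tau/L^2\rfloor$, take an $n^{-2}$-net of the unit sphere of $\mathcal X+\mathbb R^S$. Add the coordinate vectors. The total number of points is $\exp(O(n\tau/L))$, and $n\tau\ge L^3$. With the stated probability, $\|W\|\le3\sigma$ and both applications of (9) hold at all these points and all scales.

*Step 3: bounds on $g$.* Suppose $g(\tau)\ge c_1$, and average (10) over the coordinate vectors. The upper bound gives $\omega\le C$. The lower bound gives
$$\omega\ge\sigma^2g(\tau)\ge(1-o(1))\,\omega\,\frac{1+c_0/2}{1+\omega^2/\min_iD_{ii}^2}.$$
Hence $\omega\ge\omega_0$ for a constant $\omega_0\in(0,1]$ that does not depend on $c_1$. If also $\tau\le\omega_0/2$, it follows that $g(\tau)\ge\omega_0/(2\sigma^2)$.

For $\tau>\omega_0/4$, we have $g(\tau)\ge\tau/(\|A\|^2+\tau^2)\ge c$. Choose $c_1=\min\{c,\ \omega_0/(4\sigma^2)\}$. Since $g(\tau)\ge g(2\tau)/2$, downward induction gives $g(\tau)\ge c_1$ at every scale.

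*Step 4: conclusion.* By (10), $c\le x'R(A)x\le C$ on the nets. As $\|R(A)\|\le n$, this extends to all admissible unit vectors. The first part of (8) follows from $F^{-4}=\tau R(A)$.

Comparing eigenvalues and using $\|A\|\le C$ gives
$$F^{-2}\preceq C\tau\sum_tt(AA'+t^2I)^{-1},$$
where $t$ runs over the $O(L)$ powers of $1/2$ in $[\tau,1]$. A $\tau$-admissible vector is $t$-admissible for each such $t$. This proves the second part. The bounds for $E$ follow because $A'$ has the same law as $A$. ∎

From now on, $\mathcal X$ is spanned by the columns of $Z_0$ and by $\xi$, $V\xi$ and $r_0$. Lemma 1 applies conditionally on the data, which are independent of $W$. In particular,

$$|E^{-1}\xi|+|E^{-1}V\xi|\lesssim\sqrt{n\tau/N}. \tag{11}$$

**Lemma 2.** For every $\tau\in\mathcal T$, every $\delta=(\eta,e)$ and every $\tau$-sparse $z$,
$$\|\delta\|_\tau\lesssim|e|+[K\delta+z]_\tau.$$

*Proof.* Put $r=K\delta+z$ and $y=Z_0\eta-z$. Since $WY^*=DY^*-AY^*$, we have $y=A(e+aY^*)-r$. Deleting $o(n)$ rows of $Z_0$ changes $Z_0'Z_0$ by $o(n)$, so $|y|\ge c\sqrt n|\eta|$. The vector $y$ is admissible, and (8) gives
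$$c\sqrt\tau\,|y|\le|F^{-2}y|\le\tau\big(|e|+\sqrt n|a|+[r]_\tau\big).$$
As $\tau\le1/L$, the term in $a$ can be absorbed on the left. Thus
$$\sqrt n|\eta|\le C|y|\le C\sqrt\tau\,(|e|+[r]_\tau).$$
Finally, $Ae=y+r-aAY^*$. Here $[y]_\tau\le C\sqrt{L/\tau}\,|y|$ by (8), and $[AY^*]_\tau\le|EY^*|\le C\sqrt{n/\tau}$ by (6). Another use of (6) bounds $|Ee|$. ∎

### B.3 Cancellation in the nonlinear term

**Lemma 3.** W.p.a. 1, the following holds for all $\tau\in\mathcal T$, all $\epsilon,\epsilon'>0$, and all $w$ with $|Ew|\le\epsilon\sqrt{n\tau}$.

(a) The set $S_w=\{i:|w_i|>L^2\epsilon\sqrt\tau\}$ has at most $n\tau/(3L^2)$ elements.

(b) Let $\Delta=\operatorname{diag}(\Delta_i)$ and $|t|\le1$. Suppose that $|\Delta_i|\le\epsilon'$ on $S_w$, and that $|\Delta_i-tq_iw_i|\le\epsilon'\tau$ off $S_w$. Then
$$\|F^{-1}\Delta E^{-1}\|\lesssim(\epsilon+\epsilon')\tau.$$

*Proof.* *Step 1: few large entries.* Let $|Ev|\le1$, and let $v_S$ be the restriction of $v$ to a set $S$ of at most $n\tau/L^2$ indices. Then $|v_S|^2=v_S'v\le|E^{-1}v_S|$, so (8) gives

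$$|v_S|\le C\sqrt{L\tau}. \tag{12}$$

Put $\lambda=L^2/\sqrt n$. At most $n\tau/(3L^2)$ entries of $v$ exceed $\lambda$ in absolute value, since otherwise some such $S$ has $|v_S|^2\ge L^2\tau/3$. The same holds with $F$ in place of $E$. Taking $v=w/(\epsilon\sqrt{n\tau})$ proves (a).

*Step 2: the remaining entries cancel.* Let $\psi$ denote clipping to $[-\lambda,\lambda]$, and define
$$H(A,q)=\sup\Big\{\sum_iq_i\psi(u_i)\psi(v_i)\psi(x_i):\ |Fu|\le1,\ |Ev|\le1,\ |Ex|\le1\Big\}.$$
Since $\psi$ is odd, this is also the supremum of the absolute value.

Let $\Sigma$ be a diagonal matrix of independent uniform signs, independent of $A$. The matrix $\Sigma A\Sigma=D-\Sigma W\Sigma$ has the same law as $A$ and the same singular values. Its matrices $E$ and $F$ are $\Sigma E\Sigma$ and $\Sigma F\Sigma$. Each summand has three odd factors, so
$$H(\Sigma A\Sigma,q)=H(A,\Sigma q).$$

Condition on $A$. Replacing the signs by independent standard normals increases the expected supremum, up to a factor $\sqrt{\pi/2}$. The increments of the resulting Gaussian process have variance at most
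$$3\|q\|_\infty^2\lambda^4\big(|u-\tilde u|^2+|v-\tilde v|^2+|x-\tilde x|^2\big).$$
The Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) states that, among centered Gaussian processes, larger increment variances give a larger expected supremum. We compare with a linear process in $(u,v,x)$, using independent standard normal vectors $\zeta_j$:
$$\mathbb E_\Sigma H(A,\Sigma q)\le C\lambda^2\,\mathbb E\big(|F^{-1}\zeta_1|+|E^{-1}\zeta_2|+|E^{-1}\zeta_3|\big)\le C\lambda^2\sqrt{\operatorname{tr}E^{-2}}.$$
It follows that $H(A,q)/\sqrt{\operatorname{tr}E^{-2}}$ has expectation at most $C\lambda^2$. By (8), $\operatorname{tr}E^{-2}\le CLn\tau$. Markov's inequality at level $L^2$ and a union bound over $\mathcal T$ give, w.p.a. 1,

$$H(A,q)\lesssim\sqrt{\tau/n}\qquad\text{for all }\tau\in\mathcal T. \tag{13}$$

*Step 3: proof of (b).* Let $|Fu|\le1$ and $|Ev|\le1$. Put $\rho=\epsilon\sqrt{n\tau}$ and $x=w/\rho$. Let $S$ be the set of indices at which $|u_i|$, $|v_i|$ or $|x_i|$ exceeds $\lambda$. By Step 1, $S$ has at most $n\tau/L^2$ elements. Write
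$$u'\Delta v=\sum_{i\in S}\Delta_iu_iv_i+\sum_{i\notin S}(\Delta_i-tq_iw_i)u_iv_i+t\rho\sum_{i\notin S}q_i\psi(u_i)\psi(v_i)\psi(x_i).$$
Every $|\Delta_i|$ is at most $\epsilon'+CL^2\epsilon$, so (12) bounds the first sum by $C(\epsilon'+L^2\epsilon)L\tau$. The second sum is at most $\epsilon'\tau$ in absolute value. By (12) and (13), the absolute value of the last term is at most $\rho\,(H(A,q)+C\lambda L\tau)\lesssim\epsilon\tau$. ∎

### B.4 Descent through the scales

By (7), a bound $\|\delta\|_\tau\lesssim\sqrt{n\tau/N}$ implies

$$\|\delta\|_t\le N^{-1/3}\sqrt{nt}\qquad\text{for }t=\tau\text{ and }t=\tau/2. \tag{14}$$

Each induction below returns to (14) at every scale, so logarithmic factors do not accumulate.

**Lemma 4.** If $Y^*+e\in(-1,1)^n$ and $|e|+|G(\gamma^*+\delta)|\lesssim\sqrt{n/N}$, then $\|\delta\|_{\tau_1}\lesssim\sqrt{n\tau_1/N}$. In particular, this bound holds for $\delta=\bar\gamma-\gamma^*$.

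*Proof.* Recall that $\tau_1>1/(2L)$. Let $z$ be the restriction of $\varrho(e)$ to $\{i:|e_i|>c_0/2\}$. This set has $\lesssim n/N$ elements, so $z$ is $\tau_1$-sparse. At the other indices, $|\varrho(e)_i|\le C|e_i|$. Lemma 2, (5) and (7) give
$$\|\delta\|_{\tau_1}\lesssim\sqrt{n/N}+N^{-1/2}\|\delta\|_{\tau_1},$$
and the last term can be absorbed. For $\bar\gamma$, note that $|G(\bar\gamma)|\le|G(\bar Y;\theta^*)|\le C|\xi|$. ∎

**Lemma 5.** Suppose that the input of the Stage 1 step at scale $\tau$ satisfies $\|\gamma-\gamma^*\|_\tau\le N^{-1/3}\sqrt{n\tau}$. Then (4) has a unique solution $\gamma^+$, and $\|\gamma^+-\gamma^*\|_\tau\lesssim\sqrt{n\tau/N}$.

*Proof.* Put $\epsilon=N^{-1/3}$, $w=Y-Y^*$, $\tilde w=\tilde Y-Y^*$ and $a_0=\alpha-1$. Then $|a_0|\le\epsilon\tau$. Both $\|\xi\|_\infty$ and $L^2\epsilon$ are at most $N^{-1/4}/2$. Hence $|\tilde w_i|\le\min\{|w_i|,2N^{-1/4}\}$ for all $i$, and $\tilde w_i=w_i$ off $S_w$.

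Define diagonal matrices $\Delta$ and $\Gamma$ by
$$\Delta_i=\phi'(\tilde Y_i)-\phi'(Y_i^*),\qquad\Gamma_iw_i=\phi(\tilde Y_i)-\phi(Y_i^*)-\phi'(\tilde Y_i)\tilde w_i,$$
with $\Gamma_i=0$ if $w_i=0$. By Taylor's theorem, Lemma 3(b) applies with $\epsilon'=CN^{-1/4}$. It applies to $\Delta$ with $t=1$ and to $\Gamma$ with $t=-1/2$.

The linearized constraint is $\ell(\gamma^*+\delta;\tilde\gamma)=K\delta+P\delta+r$, where
$$P\delta=(\Delta-a_0W)e-aW\tilde w,\qquad r=\Gamma w+a_0W\tilde w.$$
Lemma 3 and (7) give
$$\|F^{-1}(\Delta-a_0W)E^{-1}\|\lesssim N^{-1/4}\tau,\qquad[P\delta]_\tau\lesssim N^{-1/4}\|\delta\|_\tau,\qquad[r]_\tau\lesssim\sqrt{n\tau/N}.$$

Let $\gamma^*+\delta$ be any minimizer of the convex quadratic (4), and put $u=(K\delta+P\delta+r)/\tau$. Define
$$m=\|\delta\|_\tau+|Fu|,\qquad f=|E^{-1}\xi|+[r]_\tau.$$
The first-order condition in the direction $\delta$ gives
$$|e|^2+|u|^2=\xi'e+\tau^{-1}u'r\le fm.$$
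The first-order condition for $Y$ is $\tau^{-1}A'u=\xi-e-\tau^{-1}(\Delta-a_0W)'u$. Together with (6), it yields
$$|Fu|\lesssim|u|+|e|+f+N^{-1/4}m.$$
Lemma 2, applied with $K\delta=\tau u-P\delta-r$, gives the same bound for $\|\delta\|_\tau$. Therefore
$$m\lesssim\sqrt{fm}+f+N^{-1/4}m,$$
so $m\lesssim f$. By (11), $f\lesssim\sqrt{n\tau/N}$. The minimizers form an affine set that we have shown to be bounded, so there is only one. ∎

**Lemma 6.** Every $\gamma$ with $G(\gamma)=0$ and $Q(Y)\le Q(Y^*)$ satisfies $\|\gamma-\gamma^*\|_{\tau_*}\lesssim N^{-1/2}$.

*Proof.* Let $\delta=\gamma-\gamma^*$. Strong convexity of $Q$ gives $|e|^2\le8(V\xi)'e$. Thus $|e|\lesssim\sqrt{n/N}$, and Lemma 4 gives (14) at $t=\tau_1$.

Suppose that $\|\delta\|_\tau\le\epsilon\sqrt{n\tau}$ with $\epsilon=N^{-1/3}$. Write $\varrho(e)=z+\Gamma e$, where $z$ is the restriction of $\varrho(e)$ to $S_e$, and $\Gamma$ is diagonal and vanishes on $S_e$. By Lemma 3(a), $z$ is $\tau$-sparse. Lemma 3(b) applies to $\Gamma$ with $t=1/2$ and $\epsilon'=\epsilon$.

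By (5) and (7),
$$[K\delta+z]_\tau=[aWe-\Gamma e]_\tau\lesssim\epsilon\|\delta\|_\tau.$$
Lemma 2 then gives $\|\delta\|_\tau\lesssim|e|$. By (11),
$$\|\delta\|_\tau^2\lesssim|e|^2\le8|E^{-1}V\xi|\,|Ee|\lesssim\sqrt{n\tau/N}\,\|\delta\|_\tau.$$
So $\|\delta\|_\tau\lesssim\sqrt{n\tau/N}$, and (14) continues the induction. At the last scale, $n\tau_*<2L^3$. ∎

### B.5 Local convergence of SLC

In the rest of the appendix $\tau=\tau_*$, and we write $\|\cdot\|_*$ and $[\cdot]_*$ for the two norms. By (12), $\|e\|_\infty\le C\sqrt{L\tau}\,\|\delta\|_*$. The ball $\mathcal B=\{\gamma:\|\gamma-\gamma^*\|_*\le1\}$ therefore lies in the region $\|Y-Y^*\|_\infty\le c_0/2$.

For $\gamma,\tilde\gamma\in\mathcal B$ and all $r$ and $\delta$,

$$|EA^{-1}r|\lesssim[r]_*, \tag{15}$$
$$[(\nabla G(\gamma)-\nabla G(\tilde\gamma))\delta]_*\lesssim\|\gamma-\tilde\gamma\|_*\|\delta\|_*, \tag{16}$$
$$|\nabla Q(Y)'e|\lesssim\big(N^{-1/2}+\|\gamma-\gamma^*\|_*\big)\|\delta\|_*. \tag{17}$$

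Inequality (15) follows from $\tau\|EA^{-1}F\|\le1+\tau\|A^{-1}\|\lesssim1$. Inequality (17) follows from (11) and the bound on the Hessian of $Q$.

For (16), put $w=Y-\tilde Y$ and $\Delta_i=\phi'(Y_i)-\phi'(\tilde Y_i)$. The difference of Jacobians maps $\delta$ to $\Delta e-(\alpha-\tilde\alpha)We-aWw$. The last two terms are bounded by (7). For the first, apply Lemma 3 with $\epsilon=|Ew|$. The sup-norm bound above shows that $S_w$ is empty and that $|\Delta_i-q_iw_i|\le CL\tau|Ew|$.

**Lemma 7.** There is an absolute constant $C_1$ with the following property. Suppose that

- $\|\gamma^\circ-\gamma^*\|_*\le1/2$ and $[r]_*\le L^{-C_1}$;
- the matrix $\tilde K$ satisfies $[(\tilde K-K)\delta]_*\le L^{-C_1}\|\delta\|_*$ for all $\delta$;
- $|\nabla Q(Y^\circ)'e|\le f\|\delta\|_*$ for all $\delta\in\ker\tilde K$.

Then $\tilde K$ has a right inverse of norm $\lesssim1$ from $[\cdot]_*$ to $\|\cdot\|_*$. Moreover, $Q$ has a unique minimizer $\gamma^+$ subject to $r+\tilde K(\gamma-\gamma^\circ)=0$, and
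$$\|\gamma^+-\gamma^\circ\|_*\lesssim[r]_*+f.$$

*Proof.* The map $v\mapsto(0,A^{-1}v)$ is a right inverse of $K$, bounded by (15). A Neumann series gives the right inverse of $\tilde K$. Hence there is a feasible point $\gamma^\dagger\in\mathcal B$ with $\|\gamma^\dagger-\gamma^\circ\|_*\lesssim[r]_*$.

By Lemma 2, $\|\delta\|_*\lesssim|e|$ on $\ker\tilde K$. The feasible set is therefore parametrized by $Y$, and $Q$ has a unique minimizer on it. For $\delta=\gamma^+-\gamma^\dagger$, strong convexity gives
$$\|\delta\|_*^2\lesssim|e|^2\le-8\nabla Q(Y^\dagger)'e\lesssim(f+[r]_*)\|\delta\|_*.\qquad∎$$

The set in Lemma 6 contains $\gamma^*$ and is a closed subset of $\mathcal B$. Thus problem (2) has a solution, and every solution satisfies $\|\widehat\gamma-\gamma^*\|_*\lesssim N^{-1/2}$.

**Lemma 8.** Let $\widehat\gamma$ be any solution of (2). There is an absolute constant $C_2$ such that, if $t=\|\gamma-\widehat\gamma\|_*\le L^{-C_2}$, the SLC step from $\gamma$ has a unique solution $\gamma^+$, and
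$$\|\gamma^+-\widehat\gamma\|_*\lesssim N^{-1/2}t+t^2,\qquad\|\gamma^+-\widehat\gamma\|_*\le t/2.$$

*Proof.* Apply Lemma 7 with $\gamma^\circ=\widehat\gamma$, $\tilde K=\nabla G(\gamma)$ and $r=\ell(\widehat\gamma;\gamma)$. By (16), $[r]_*\lesssim t^2$.

The matrix $\nabla G(\widehat\gamma)$ also has a right inverse of norm $\lesssim1$. By the first-order condition for (2), $\nabla Q(\widehat Y)$ vanishes on its kernel. By (16), each $\delta\in\ker\tilde K$ lies within distance $\lesssim t\|\delta\|_*$ of that kernel. Then (17) shows that we may take $f\lesssim N^{-1/2}t$. This proves the first bound. The second follows for large $C_2$ and $C_0$. ∎

### B.6 Proof of Proposition 2

(1). By Lemma 8, the SLC sequence started at $\gamma^*$ converges to every solution of (2). The solution is therefore unique. The rate follows from Lemma 6, because $n\lesssim\sqrt{n/\tau_*}$.

(2). The kernel of $K$ consists of the vectors $\delta=(\eta,B\eta)$. On it, Lemma 2 gives
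$$n|\eta|\lesssim\|\delta\|_*\lesssim|B\eta|.$$
Conversely, (15), (8) and (6) give
$$|B\eta|\lesssim[Z_0\eta-aAY^*]_*\lesssim n|\eta|.$$
These two bounds prove the claim on the eigenvalues of $\mathcal I$.

Write $\widehat\gamma-\gamma^*=\widehat\delta=(\widehat\eta,\widehat e)$. We use three estimates.

- By (16), $[K\widehat\delta]_*\lesssim1/N$. By (15), $|\widehat e-B\widehat\eta|\lesssim1/N$.
- Each $\delta=(\eta,B\eta)$ lies within distance $\lesssim N^{-1/2}\|\delta\|_*$ of $\ker\nabla G(\widehat\gamma)$. By (17), $|\nabla Q(\widehat Y)'B\eta|\lesssim|B\eta|/N$.
- The formula for $\nabla Q$ gives $|\nabla Q(\widehat Y)-V(\widehat e-\xi)|\le C|\widehat e|\,(|\widehat e|+\|\xi\|_\infty)\lesssim1/N$.

Together they give $|\eta'B'V(B\widehat\eta-\xi)|\lesssim|B\eta|/N$ for every $\eta$. With $U=V^{1/2}B(B'VB)^{-1/2}$, this means
$$\big|\mathcal I^{1/2}\widehat\eta-\sqrt N\,U'V^{1/2}\xi\big|\lesssim N^{-1/2}.$$
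The matrix $U$ depends only on $W$ and has orthonormal columns. Given $W$, the vector $\sqrt N\,U'V^{1/2}\xi$ is a sum of $nN$ independent centered vectors. Each has norm at most $C/\sqrt N$, and their covariances sum to $I$. The Lindeberg–Feller theorem completes the proof. ∎

### B.7 Proof of Proposition 3

Lemmas 4 and 5 and the bound (14) show that Stage 1 is well defined and that $\|\gamma_0-\gamma^*\|_*\lesssim N^{-1/2}$. Hence $\|\gamma_0-\widehat\gamma\|_*\lesssim N^{-1/2}$. By Lemma 8,
$$\|\gamma_{k+1}-\widehat\gamma\|_*\lesssim N^{-1/2}\|\gamma_k-\widehat\gamma\|_*$$
uniformly in $k$. This proves (1).

For $k\ge1$, we have $|\theta_k-\widehat\theta|\lesssim1/(nN)$. Thus $|\mathcal I^{1/2}(\theta_k-\widehat\theta)|\lesssim N^{-1/2}$, and (2) follows from Proposition 2. ∎

### B.8 Proof of Proposition 1

(1). This follows from Lemma 4 and the bound on $\|\xi\|_\infty$.

(2). Put $\bar A=\bar D-\bar\alpha W$, and let $\bar{\mathcal X}$ be spanned by $r_0$, $\bar D\xi$, $\bar D\bar Y$ and the columns of $X$.

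*Step 1: amplification.* Condition on the data. Apply Lemma 1, with the subspace $\bar{\mathcal X}$, to $\bar D-\alpha W$ for every $\alpha$ in an $n^{-2}$-grid of a small fixed interval around $1$. A union bound covers the grid.

Suppose $\bar Av=y\in\bar{\mathcal X}$. Let $F$ be the matrix associated with the grid point nearest to $\bar\alpha$. Then $c\sqrt\tau|y|\le|F^{-2}y|\le(\tau+Cn^{-2})|v|$, so

$$|v|\ge c\,\tau^{-1/2}|y|. \tag{18}$$

*Step 2: the linearized constraint.* The equation $\ell(\gamma^*+\delta;\bar\gamma)=0$ reads
$$r_0+\bar D\xi-W(\xi+a\bar Y)-Xb+\bar A(e-\xi)=0.$$
Substitute $W=(\bar D-\bar A)/\bar\alpha$, and put $t=1/\bar\alpha-1$ and $s=a/\bar\alpha$. This gives

$$\bar A(e+t\xi+s\bar Y)=y,\qquad y=-r_0+t\bar D\xi+s\bar D\bar Y+Xb. \tag{19}$$

*Step 3: the terms of $y$ cannot cancel.* Put $\zeta=\sqrt N\xi$. Up to an error of norm $o(\sqrt n)$, the matrix $[Nr_0,\ \sqrt N\bar D\xi,\ \bar D\bar Y,\ X]$ equals
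$$M=\big[(-q_i\zeta_i^2/2)_i,\ \ D\zeta,\ \ Z_0\big].$$
The $\zeta_i$ are independent and centered, with bounded eighth moments and variances $v_i=1-Y_i^{*2}\ge c_0$. They satisfy $\mathbb E\zeta_i^3=O(N^{-1/2})$ and $\operatorname{Var}\zeta_i^2=2v_i^2+O(1/N)$.

By Chebyshev's inequality, $M'M/n=\mathbb E[M'M]/n+o_p(1)$. Let $\mu$ be the mean of the first column of $M$, which has bounded entries. Splitting second moments into means and covariances, and using Assumption 2, gives for $x=(x_1,x_2,\eta)$
$$n^{-1}\mathbb E|Mx|^2\ge c(x_1^2+x_2^2)+n^{-1}|x_1\mu+Z_0\eta|^2.$$
By Assumption 1(b), the right side is at least a positive constant times $|x|^2$. Hence, w.p.a. 1 and for all $(t,s,b)$,
$$|y|\ge c\sqrt n\,\big(N^{-1}+|t|N^{-1/2}+|s|\big).$$

Combine this with (18) and (19). We have $|t\xi+s\bar Y|\le2\sqrt{nL}\,(|t|N^{-1/2}+|s|)$, and $\tau^{-1/2}$ is much larger than $\sqrt L$. The terms in $t$ and $s$ are therefore absorbed, and
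$$|e|\ge\frac{c\sqrt{n/\tau_*}}{N}\ge\frac{c\,n}{\sqrt2\,NL^{3/2}}.$$

(3). Put $\nu=\sqrt{n/N}\le L^{-C_0/2}$. We first sharpen the bound on $\bar a=\bar\alpha-1$. With $\bar Z=[W\bar Y,X]$,
$$\bar\theta-\theta^*=(\bar Z'\bar Z)^{-1}\bar Z'\big(A\xi+\varrho(\xi)\big).$$
Lemma 2 at scale $\tau_1$, with $e=0$, gives $\sqrt n|\eta|\lesssim|Z\eta|$. Since $\|\bar Z-Z\|\lesssim\nu$, the same holds for $\bar Z$. Also $\|Z\|\le C\sqrt n$ and $|\varrho(\xi)|\lesssim\sqrt n/N$. Given $W$, $\mathbb E|Z'A\xi|^2\le C\nu^2$. So w.p.a. 1, $|\bar a|\lesssim\nu/n\le\nu\tau$.

With $\Delta=\bar D-D$,
$$(\nabla G(\bar\gamma)-K)\delta=\Delta e-\bar aWe-aW\xi,\qquad\ell(\gamma^*;\bar\gamma)=r_0+\bar aW\xi.$$
The matrix $\Delta$ differs from $\operatorname{diag}(q_i\xi_i)$ by $O(L/N)\lesssim\nu^2\tau$ in norm. Given $W$, independence of the $\xi_i$ and (8) bound the expected squared Frobenius norm:
$$\mathbb E\big\|F^{-1}\operatorname{diag}(q_i\xi_i)E^{-1}\big\|_{\mathrm{Fr}}^2\le\frac CN\sum_i(F^{-2})_{ii}(E^{-2})_{ii}\le CL^2\nu^2\tau^2.$$
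By Markov's inequality and (7), w.p.a. 1,
$$[(\nabla G(\bar\gamma)-K)\delta]_*\lesssim\nu\|\delta\|_*\quad\text{for all }\delta.$$

Since $r_0\in\mathcal X$, (8) gives $[r_0]_*\lesssim\tau^{-1/2}|r_0|\lesssim\nu^2$. Likewise $[\bar aW\xi]_*\lesssim\nu^2$. Apply Lemma 7 with $\gamma^\circ=\gamma^*$, where (17) allows $f\lesssim N^{-1/2}$. The first SLC iterate lies within distance $\lesssim\nu^2+N^{-1/2}$ of $\gamma^*$, and hence within $L^{-C_2}$ of $\widehat\gamma$. Lemma 8 gives convergence. ∎
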